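# Positive Definiteness of Tsallis Kernels from the Binomial Series

Claude

*Autonomous unpublished manuscript*

***Abstract*—Martins, Aguiar, and Figueiredo proved that the weighted Jensen-Tsallis kernel, on finite measures of finite Tsallis entropy, is positive definite for every entropic index $q\in[0,2]$. Their proof rests on quoted theorems about fractional powers of kernels, and later proofs of the underlying scalar inequality evaluate a singular integral. We give a short, self-contained proof that uses Newton's binomial series instead. A single identity, valid on both sides of $q=1$, writes a perturbation of the scalar kernel as a positive combination of rank-one kernels, plus one term that disappears with the perturbation. The same substitution handles the normalized kernel on nonzero measures for all $q\in[0,2]$.**

***Index Terms*—Positive definite kernels, Tsallis entropy, Jensen-Shannon divergence, binomial series.**

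## I. INTRODUCTION

Kernel methods can be applied to word counts, histograms, and other measures once a positive definite (p.d.) kernel on these objects is available. Martins, Aguiar, and Figueiredo [1] (see also [2]) built a family of such kernels from the Tsallis entropies. It passes through the Boolean, Jensen-Shannon, and linear kernels at $q=0,1,2$. Their main theorem states that the weighted Jensen-Tsallis kernel $\tilde\varphi_q$ is p.d. for $q\in[0,2]$, and that its normalized version $\varphi_q$ is p.d. for $q\in[0,1]$ [1, Props. 24 and 25].

The proof in [1] draws on the theory of negative definite (n.d.) kernels [3]. It quotes one theorem on fractional powers for $q<1$, another for $q>1$, and the passage from n.d. to p.d. kernels. For $\varphi_q$, it also quotes Schur's product theorem and the positive definiteness of $(a+b)^{-q}$.

More direct arguments use integral representations. Briët and Harremoës [4] derive two such formulae for $x^q$, one on each side of $q=1$, and Bhatia and Jain [5] use one for the logarithm. The shortest route we know is a covariance formula for Gaussian processes, found in Lei and Nualart [6] for $0<q<1$ and extended to $1<q<2$ in [7], [8] (see [9, Prop. 2.2]).

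This paper shows that neither the theory of n.d. kernels nor an integral representation is needed. It contains:

- A proof that $\tilde\varphi_q$ is p.d. for $q\in[0,2]$, on finite measures of finite entropy, obtained by reading off the signs of binomial coefficients (Props. 4 and 6).
- A proof, by the same substitution, that $\varphi_q$ is p.d. on the nonzero measures of this class, for all $q\in[0,2]$ (Prop. 7).

The idea of perturbing $a+b$ into a multiple of $1-uv$ and expanding binomially is known for *negative* exponents, where all coefficients are positive. Bhatia uses it for powers of the Cauchy matrix [10]. Our observation is that it also works for exponents between $0$ and $2$. There only two coefficients can have the wrong sign: the first cancels, and the second is lost in the limit.

Sections II and III recall the definitions and the algebraic reduction of [1], with proofs. The new argument is in Section IV.

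## II. TSALLIS ENTROPIES OF UNNORMALIZED MEASURES

Let $(\mathcal X,\mathscr M,\nu)$ be any measure space. We identify measures with their densities, and all integrals over $\mathcal X$ are with respect to $\nu$. Write $\mathbb R_+=[0,\infty)$. Throughout, $q\ge0$, $0\log0=0$, and $0^q=0$, including for $q=0$. For $y\in\mathbb R_+$, put

$$
h_q(y)=\frac{y-y^q}{q-1}\quad(q\ne1),\qquad h_1(y)=-y\log y .
$$

Let $M_q$ be the set of measurable $f:\mathcal X\to\mathbb R_+$ such that $f$ and $h_q\circ f$ are integrable. Then $f^q$ is integrable too. The *mass* and the *Tsallis entropy* of $f\in M_q$ are

$$
|f|=\int f,\qquad S_q(f)=\int h_q\circ f .
$$

(The positive constant multiplying the entropy in [1] is set to $1$.) Direct substitution gives

$$
h_q(cy)=c^q h_q(y)+y\,h_q(c),\qquad c,y\ge0. \tag{1}
$$

Define $\kappa_q(a,b)=h_q(a)+h_q(b)-h_q(a+b)$ on $\mathbb R_+\times\mathbb R_+$. Explicitly,

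$$
\kappa_q(a,b)=
\begin{cases}
\dfrac{(a+b)^q-a^q-b^q}{q-1}, & q\ne1,\\[2mm]
(a+b)\log(a+b)-a\log a-b\log b, & q=1.
\end{cases} \tag{2}
$$

For fixed $a,b$, this is continuous in $q\ge0$. Indeed, it vanishes identically if $ab=0$, and otherwise the first line is a difference quotient at $q=1$ whose limit is the second line.

The function $\kappa_q$ is homogeneous of degree $q$ and bounded on the segment $a+b=1$, so $|\kappa_q(a,b)|\le C_q(a^q+b^q)$ for some constant $C_q$. Together with (1), this shows that $M_q$ is closed under sums and nonnegative multiples. All integrals over $\mathcal X$ below are therefore finite.

## III. THE JENSEN-TSALLIS $q$-DIFFERENCE

**Definition 1 (Jensen-Tsallis $q$-difference [1]):** Let $p_1,p_2\in M_q$ have mass $1$, and let $\pi=(\pi_1,\pi_2)$ be a probability vector. Put $S_q(\pi)=h_q(\pi_1)+h_q(\pi_2)$ and

$$
T_q^\pi(p_1,p_2)=S_q(\pi_1p_1+\pi_2p_2)-\pi_1^qS_q(p_1)-\pi_2^qS_q(p_2).
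$$

For $q=1$ and $\pi=(\frac12,\frac12)$, this is the Jensen-Shannon divergence $JS(p_1,p_2)$.

**Proposition 2:** In the setting of Definition 1,

$$
S_q(\pi)-T_q^\pi(p_1,p_2)=\int\kappa_q(\pi_1p_1,\pi_2p_2). \tag{3}
$$

*Proof:* Integrating (1) gives $S_q(\pi_ip_i)=\pi_i^qS_q(p_i)+h_q(\pi_i)$. Hence both sides of (3) equal $S_q(\pi_1p_1)+S_q(\pi_2p_2)-S_q(\pi_1p_1+\pi_2p_2)$. ∎

## IV. TSALLIS KERNELS

### A. The scalar kernel

**Definition 3:** A symmetric function $K:\mathcal Y\times\mathcal Y\to\mathbb R$ is a *p.d. kernel* if $\sum_{i,j}c_ic_jK(y_i,y_j)\ge0$ for all finite families $y_i\in\mathcal Y$ and $c_i\in\mathbb R$.

A rank-one kernel $g(x)g(y)$ is p.d., because its quadratic form is a square. Nonnegative combinations and pointwise limits of p.d. kernels are p.d., directly from the definition.

**Proposition 4:** For $q\in[0,2]$, the kernel $\kappa_q$ is p.d. on $\mathbb R_+$.

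*Proof:* By continuity in $q$, we may assume $q\notin\{0,1,2\}$. For $0\le z<1$, the binomial series gives

$$
F(z):=\frac{(1-z)^q}{q-1}=\sum_{n\ge0}\gamma_nz^n,
\qquad
\gamma_n=\frac{q}{n!}\prod_{j=2}^{n-1}(j-q)>0\quad(n\ge2),
$$

where an empty product equals $1$. Since these coefficients are positive, letting $z\uparrow1$ extends the expansion to $z=1$.

Fix a finite set $A\subset\mathbb R_+$, and take $\varepsilon>0$ with $\varepsilon\max A\le1$. For $a,b\in A$, put $u=1-\varepsilon a$ and $v=1-\varepsilon b$, so that

$$
1-uv=\varepsilon\,(a+b-\varepsilon ab). \tag{4}
$$

Expanding $\varepsilon^{-q}\,[F(uv)-F(u)-F(v)+F(1)]$ term by term yields

$$
\frac{(a+b-\varepsilon ab)^q-a^q-b^q}{q-1}
=\gamma_1\varepsilon^{2-q}ab+\varepsilon^{-q}\sum_{n\ge2}\gamma_n(1-u^n)(1-v^n). \tag{5}
$$

The last sum is p.d. on $A$, being a convergent positive combination of rank-one kernels. As $\varepsilon\to0$, the left side tends to $\kappa_q(a,b)$, and $\gamma_1\varepsilon^{2-q}ab\to0$ because $q<2$. Thus $\kappa_q$ is p.d. on every finite set $A$. ∎

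### B. Kernels on measures

**Definition 5 (Weighted Jensen-Tsallis kernels [1]):** For $f_1,f_2\in M_q$ with masses $\omega_1,\omega_2>0$, let $p_i=f_i/\omega_i$ and $\pi_i=\omega_i/(\omega_1+\omega_2)$. Define

$$
\varphi_q(f_1,f_2)=S_q(\pi)-T_q^\pi(p_1,p_2),\qquad
\tilde\varphi_q(f_1,f_2)=(\omega_1+\omega_2)^q\,\varphi_q(f_1,f_2).
$$

If either mass is zero, $\tilde\varphi_q(f_1,f_2)=0$.

The main theorem of [1] now follows by integrating Prop. 4.

**Proposition 6:** For $q\in[0,2]$, the kernel $\tilde\varphi_q$ is p.d. on $M_q$.

*Proof:* Since $\pi_ip_i=f_i/(\omega_1+\omega_2)$, (3) and the homogeneity of $\kappa_q$ give

$$
\tilde\varphi_q(f_1,f_2)=\int\kappa_q(f_1,f_2)=S_q(f_1)+S_q(f_2)-S_q(f_1+f_2). \tag{6}
$$

This also holds when a mass is zero. By Prop. 4, for any finite families $f_i\in M_q$ and $c_i\in\mathbb R$,

$$
\sum_{i,j}c_ic_j\tilde\varphi_q(f_i,f_j)
=\int\sum_{i,j}c_ic_j\,\kappa_q\big(f_i(x),f_j(x)\big)\,d\nu(x)\ge0. \qquad ∎
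$$

**Proposition 7:** For $q\in[0,2]$, the kernel $\varphi_q$ is p.d. on $\{f\in M_q:|f|>0\}$.

*Proof:* For $0\le z<1$, we have $(1-z)^{-q}=\sum_{n\ge0}\beta_nz^n$, where $\beta_0=1$ and $\beta_n=q(q+1)\cdots(q+n-1)/n!\ge0$. Take finitely many $c_i\in\mathbb R$ and $f_i\in M_q$ with masses $\omega_i>0$. For small $\varepsilon>0$, the numbers $u_i=1-\varepsilon\omega_i$ lie in $[0,1)$. By (4) and Prop. 6,

$$
\sum_{i,j}\frac{c_ic_j\,\tilde\varphi_q(f_i,f_j)}{(\omega_i+\omega_j-\varepsilon\omega_i\omega_j)^q}
=\varepsilon^q\sum_{n\ge0}\beta_n\sum_{i,j}(c_iu_i^n)(c_ju_j^n)\,\tilde\varphi_q(f_i,f_j)\ge0 .
$$

Let $\varepsilon\to0$. ∎

Prop. 7 is stated in [1] only for $q\le1$, although the product argument given there also extends to $q\le2$.

The negative definiteness of the entropy [1, Prop. 22], from which the original proof starts, is here a consequence.

**Corollary 8:** For $q\in[0,2]$, the entropy $S_q$ is n.d. on the semigroup $(M_q,+)$. That is, $\sum_{i,j}c_ic_jS_q(f_i+f_j)\le0$ whenever $\sum_ic_i=0$.

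*Proof:* By (6), this sum equals $-\sum_{i,j}c_ic_j\tilde\varphi_q(f_i,f_j)$. Apply Prop. 6. ∎

**Corollary 9:** The following kernels are p.d.:

- the Boolean kernel $\nu\{f_1f_2>0\}$ on $M_0$;
- the Jensen-Shannon kernel $\log2-JS(p_1,p_2)$ on the probability densities in $M_1$;
- the linear kernel $2\int f_1f_2$ on $M_2$.

*Proof:* By (2), (6), and Definition 5, these are $\tilde\varphi_0$, a restriction of $\varphi_1$, and $\tilde\varphi_2$. ∎

### C. Relation to the integral proof

The closest earlier proof of Prop. 4 is the formula of [6]–[9], which in our notation reads

$$
\kappa_q(a,b)=\frac{q}{\Gamma(2-q)}\int_0^\infty(1-e^{-at})(1-e^{-bt})\,\frac{dt}{t^{1+q}},
\qquad q\in(0,1)\cup(1,2). \tag{7}
$$

Identity (5) is a discrete counterpart of (7), with $n\varepsilon$ in the role of $t$. The two are related in the same way as the Grünwald-Letnikov and integral forms of a fractional derivative.

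Formula (7) provides an exact feature map, which (5) provides only in the limit. To prove (7), however, one must establish the convergence of a singular integral and then evaluate it, using Euler's Gamma integral together with an integration by parts or an interchange of integrals. These steps are absent from the proof of (5), which adds four values of one power series. We never have to identify the limit of the right side of (5) as an integral, since the left side already displays that limit.

## V. CONCLUSION

We have proved that both weighted Jensen-Tsallis kernels are p.d. for $q\in[0,2]$, on finite measures of finite entropy (nonzero ones, in the normalized case). The proof uses the substitution $u=1-\varepsilon a$ and the binomial series, with exponent $q$ for one kernel and $-q$ for the other. It also shows the two roles of the bound on $q$. For $0<q<2$, the factors $2-q,3-q,\dots$ in the coefficients are positive, and the one remaining term, of order $\varepsilon^{2-q}$, tends to zero.
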